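\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[compress]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Minimum Travel Time of Interior-point Trajectories for Agents with Saturated Single-integrator Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with a saturated actuator needs time proportional to the length of the path it follows. This paper determines how long interior-point paths must be. A path has margin $\delta$ if, in each sublevel set of a convex program in $\R^d$, it keeps every slack above $\delta$ times its largest value. The central path of any self-concordant barrier with parameter $\nu$ has margin about $1/\nu$. We prove that $2^{-d}$ is the sharp threshold for arrival in finite time. Below it, a length polynomial in $d$ times the diameter suffices. Above it, all paths can be infinitely long, and the optimal time to accuracy $\eps$ is of the order of a $k$-fold iterated logarithm of $1/\eps$, where $k$ changes at explicit values of $\delta$. Consequently, a barrier parameter $2^{\Theta(d)}$ is necessary and sufficient for a central path of finite length. We also construct linear programs with $N$ inequalities on which the central path of every barrier with parameter $\nu\ge N$ is $2^{\Omega(N^2/\nu)}/N$ times longer than the diameter, as long as $\nu\le N^2/520$. For the logarithmic barrier the worst-case ratio is $2^{\Theta(N)}$. A planar example illustrates the threshold.
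\end{abstract}

\section{INTRODUCTION}

When the iterates of an optimization algorithm are the positions of vehicles, the distance they cover is a cost that neither computation nor communication can remove. We begin with the work that bears on this cost for interior-point methods.

Adibzadeh, Zamani, Suratgar and Menhaj \cite{source} proposed that single-integrator agents with private constraints rendezvous at the solution of a scalar convex program by tracking the minimizer of a logarithmic barrier function. They used a saturated consensus term, with actuator limits in mind, and a slowly decreasing barrier weight $\alpha/(t+1)$. Related barrier flows for vector states appear in \cite{fazlyab,sun}. This combination raises a basic question: how fast can a saturated agent follow an interior-point path, if the schedule and even the barrier may be chosen freely?

Particular paths are known to behave badly. The reference \cite{ggk} gave smooth convex programs whose central paths have infinite variation, and \cite{bp} constructed a Legendre function with a nonconvergent central path. In \cite{deza}, exponentially many redundant constraints push the central path close to all vertices of a Klee--Minty cube. The paper \cite{abgj} found small linear programs whose central paths have exponential total curvature, and \cite{agv,zly} obtained exponential iteration bounds for all self-concordant barriers. These last results count turns and steps, which may take place at negligible scales, so they do not bound length from below. Length is the cost in nested convex body chasing. There, following the centroid is arbitrarily expensive \cite{bansal}, while other rules have cost polynomial in the dimension \cite{argue,bkl}; see also \cite{optchase}. Those rules need not keep away from the boundary, and a chaser that knows the future simply walks to the last body.

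In this paper we determine the price of keeping away from the boundary. The margin $\delta$ of a path is an affine invariant that makes no reference to a barrier. Let $\beta_k$ be the largest value of $\prod_{j=1}^k(r_j+1)$ over nonnegative integers with $\sum_j r_j=d$, so that
\[
d+1=\beta_1<\beta_2<\dots<\beta_d=2^d .
\]
Margins above $1/\beta_1$ are impossible in a simplex. Our results, with lengths measured in diameters, are the following.
\begin{itemize}
\item If $1/\beta_{k+1}<\delta<1/\beta_k$, the optimal worst-case travel to accuracy $\eps$ is of the order of the $k$-fold logarithm of $1/\eps$. If $\delta<2^{-d}$, it is bounded independently of $\eps$, by $O(d^5\ln 2d)$ for $\delta=2^{-d-1}$ (Theorem~\ref{th:main}).
\item The $k$-fold logarithm is attained by a barrier with parameter $(2d)^{O(k)}$. Finite length requires, and is attained with, parameter $2^{\Theta(d)}$ (Theorem~\ref{th:barrier}).
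\item With $N$ linear constraints, the logarithmic central path can have length $2^{\Omega(N)}$. No barrier with parameter $o(N^2/\ln N)$ guarantees polynomial length, whereas a margin of order $N^{-2}$ does (Theorem~\ref{th:lp} and Corollary~\ref{cor:lp}).
\end{itemize}
The lower bounds hold even if every agent knows the whole problem in advance. The upper bound adapts the recursion on thin directions of \cite{argue}, which uses the projected volume technique of \cite{llv}. The linear programs combine widely separated scales, as in \cite{abgj}, with the folding technique of \cite{btn,kp}.

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:main} formulates the problem and proves the results, and Section~\ref{sec:conc} discusses what remains open.

\section{Preliminaries and Notations}\label{sec:pre}

\subsection{Depth in Convex Sets}

Let $S\subset\R^n$ be nonempty, compact and convex, and let $0<\delta\le1$. A point $x$ is \emph{$\delta$-deep} in $S$ if $\ell(x)\ge\delta\max_S\ell$ for every affine function $\ell$ that is nonnegative on $S$. Equivalently, for all $w\in\R^n$,
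\begin{equation}\label{eq:supp}
w^\top x\ge\delta\max_{y\in S}w^\top y+(1-\delta)\min_{y\in S}w^\top y .
\end{equation}
In a simplex, this says that all barycentric coordinates are at least $\delta$. By the Minkowski--Radon theorem \cite{grunbaum}, the centroid of $S$ is $1/(n+1)$-deep.

\begin{lemma}\label{lem:depth}
Let $x$ be $\delta$-deep in $S$.
\begin{enumerate}
\item[a.] If $x'$ is $\delta$-deep in $S'$ and $0\le s\le1$, then $(1-s)x+sx'$ is $\delta$-deep in $(1-s)S+sS'$. In particular, the $\delta$-deep points of $S$ form a convex set.
\item[b.] We have $x+\delta(S-S)\subset S$, and $h(x)\ge\delta\sup_S h$ for every nonnegative concave function $h$ on $S$.
\item[c.] Let $\Pi$ be an orthogonal projection and $K$ a compact convex set with $\Pi K=S$. Every $\delta'$-deep point of the fiber $K\cap\Pi^{-1}(x)$ is $\delta\delta'$-deep in $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part a follows from \eqref{eq:supp}. By \eqref{eq:supp} and separation, for each $y\in S$ there is $y'\in S$ with $x=\delta y+(1-\delta)y'$. This gives part b. For part c, let $\ell\ge0$ be affine on $K$, and apply part b to $h(y)=\max\{\ell(z):z\in K,\ \Pi z=y\}$.
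\end{proof}

A centroid remains almost optimally deep until a noticeable part of the volume has been removed.

\begin{lemma}\label{lem:vol}
Let $K'\subset K$ be convex bodies in $\R^r$ and $0<\gamma<1$. If $\vol K'\ge(1-\gamma/(r+1)^2)\vol K$, then the centroid $z$ of $K$ is $(1-\gamma)/(r+1)$-deep in $K'$.
\end{lemma}
\begin{proof}
Let $\ell$ be affine and nonnegative on $K'$, with maximum $M$ and minimum $m$ on $K$. The body $K^+=K\cap\{\ell\ge0\}$ has volume $(1-q)\vol K$ with $q\le\gamma/(r+1)^2$. The Minkowski--Radon theorem for $M-\ell$ on $K$ gives $m\ge(r+1)\ell(z)-rM$. For $\ell$ on $K^+$ it gives $\ell(z)\ge(1-q)M/(r+1)+qm$. Hence
\[
\big(1-q(r+1)\big)\ell(z)\ge\frac{1-q(r^2+r+1)}{r+1}M\ge\frac{1-\gamma}{r+1}M .
\]
The factor on the left lies in $(0,1]$, and $M\ge\max_{K'}\ell\ge0$.
\end{proof}

\subsection{Self-concordant Barriers}

Let $E\subset\R^n$ be closed and convex, with nonempty interior and containing no line. A \emph{$\nu$-barrier} for $E$ is a convex $C^3$ function $F$ on the interior of $E$ that tends to infinity at the boundary and satisfies
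\[
|\mathrm{D}^3F(z)[\xi,\xi,\xi]|\le2\|\xi\|_z^3,\quad |\mathrm{D}F(z)[\xi]|\le\sqrt\nu\,\|\xi\|_z ,
\]
where $\|\xi\|_z^2=\mathrm{D}^2F(z)[\xi,\xi]$. Its Hessian is positive definite.

\begin{lemma}\label{lem:sc}
\cite[Theorems 5.1.5, 5.3.8]{nesterov}, \cite[Theorem 2.5.1]{nn}
\begin{enumerate}
\item[a.] If $\|\xi\|_z\le1$, then $z+\xi\in E$.
\item[b.] If $z+\xi\in E$ and $\mathrm{D}F(z)[\xi]\ge0$, then $\|\xi\|_z\le\nu+2\sqrt\nu$.
\item[c.] Every such $E$ has an $O(n)$-barrier.
\end{enumerate}
\end{lemma}

\subsection{Notations}

The Euclidean norm is $\|\cdot\|$. A convex body is a compact convex set with nonempty interior. We put $\lg x=\max\{1,\ln x\}$ and write $\lg^{(k)}$ for its $k$-th iterate, with $\lg^{(0)}x=x$. Note that $\lg(ax)\le(1+\ln a)\lg x$ for $a\ge1$. Further,
\[
\beta_k(n)=\max\Big\{\prod_{j=1}^k(r_j+1):\ r_j\in\mathbb{Z}_{\ge0},\ \sum_{j=1}^k r_j=n\Big\},
\]
and $\beta_k=\beta_k(d)$. Thus $\beta_2=\lfloor(d+2)^2/4\rfloor$, and $\beta_k=2^d$ for $k\ge d$. The letter $C$ denotes absolute constants. In asymptotic statements as $\eps\to0$, the implied constants depend only on $d$, $k$ and the margin.

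\section{Problem Statement and Main Results}\label{sec:main}

A group of $N$ agents moves in $\R^d$ according to
\begin{equation}\label{eq:dyn}
\dot x_i=u_i,\qquad\|u_i\|\le1 .
\end{equation}
Their goal is a minimizer of $f=\sum_i f_i$ over $X=\{x:g_i(x)\le0,\ i=1,\dots,N\}$. By a \emph{problem} we mean a pair $(X,f)$ with the following properties.

\begin{assumption}\label{as}
The set $X\subset\R^d$ is a convex body of diameter $D$. The function $f:X\to[0,1]$ is convex and lower semicontinuous, and its minimum is $0$.
\end{assumption}

Write $S_\lambda=\{x\in X:f(x)\le\lambda\}$, and let $x^*$ be a minimizer. For $0<\lambda'\le\lambda$, convexity gives
\begin{equation}\label{eq:hom}
x^*+(\lambda'/\lambda)(S_\lambda-x^*)\subset S_{\lambda'}\subset S_\lambda .
\end{equation}
An affine $\ell\ge0$ on $S_\lambda$ therefore has $\max_{S_{\lambda'}}\ell\ge(\lambda'/\lambda)\max_{S_\lambda}\ell$, so that
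\begin{equation}\label{eq:transfer}
\delta\text{-deep in }S_{\lambda'}\ \Longrightarrow\ (\delta\lambda'/\lambda)\text{-deep in }S_\lambda .
\end{equation}

\begin{definition}
A \emph{$\delta$-interior path}, or path of \emph{margin} $\delta$, is a continuous map $x:(0,1]\to X$ such that $x(\lambda)$ is $\delta$-deep in $S_\lambda$ for all $\lambda$. Its length on $[\eps,1]$ is $\len(x;\eps)$, and its total length is $\len(x;0)$. We define
\[
\mathcal T_d(\delta,\eps)=\sup_{(X,f)}\ \inf_{x}\ \len(x;\eps)/D ,
\]
where the infimum is over $\delta$-interior paths.
\end{definition}

Under \eqref{eq:dyn}, the least time in which an agent can follow $x$ down to accuracy $\eps$ is $\len(x;\eps)$. If the total length is finite, the agent reaches a minimizer in finite time.

To relate this notion to barriers, let $E=\{(x,\lambda):x\in X,\ f(x)\le\lambda\}$ be the epigraph, and let $F$ be a $\nu$-barrier for $E$. Its \emph{central path}, parametrized by the objective value $\lambda$, is $x_F(\lambda)=\arg\min_xF(x,\lambda)$. The next fact is standard; compare \cite[Theorem 1]{zly}.

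\begin{lemma}\label{lem:central}
The path $x_F$ has margin $(1+\sqrt\nu)^{-2}$.
\end{lemma}
\begin{proof}
Continuity follows from the implicit function theorem. Let $x=x_F(\lambda)$, $y\in S_\lambda$ and $R=\nu+2\sqrt\nu$. By Lemma~\ref{lem:sc}.a and b, $x-(y-x)/R\in S_\lambda$. An affine $\ell\ge0$ on $S_\lambda$ thus satisfies $(1+R)\ell(x)\ge\ell(y)$.
\end{proof}

\begin{remark}\label{rem:lin}
If $f$ is linear and $\Phi$ is a $\nu$-barrier for $X$, then $F=\Phi-\ln(\lambda-f)$ is a $(\nu+1)$-barrier for $E$. The point $x_F(\lambda)$ minimizes $f+\mu\Phi$ for $\mu=\lambda-f(x_F(\lambda))$, and $\lambda$ is an increasing function of $\mu$. So $x_F$ is an arc of the usual central path of $\Phi$. The choice $\Phi=-\sum_i\ln(-g_i)$, $\mu=\alpha/(t+1)$ is that of \cite{source}.
\end{remark}

\subsection{Unavoidable Travel}

We split the variables into blocks, each ranging over a simplex. The size of each simplex is essentially proportional to one barycentric coordinate of the preceding block, and the index of that coordinate rotates as $\lambda$ decreases. A block of dimension $r$ that stands still loses a factor $r+1$ at some moment. We arrange for these losses to multiply.

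Fix $k\ge1$, nonnegative integers $r_1,\dots,r_{k+1}$ with sum $d$, and $\delta>\prod_j(r_j+1)^{-1}$. Set
\[
\zeta_1=1,\qquad\zeta_{j+1}=\frac{\zeta_j}{r_j+1}+2\eta ,
\]
where $0<\eta\le1/(2d)$ is so small that
\begin{equation}\label{eq:eta}
\zeta_{k+1}<(r_{k+1}+1)\,\delta\,(1-d\eta).
\end{equation}

The rotation is scheduled by an ordered tree with levels $0,\dots,k$, built level by level. The nodes of level $j\ge1$ are numbered $p=1,2,\dots$ from left to right across the whole level. Node $p$ has \emph{label} $i_j(p)=p\bmod(r_j+1)$. Its \emph{scale} is $\eta^p$ times the scale of its parent, and the root has scale $1$. The children of a node of level $j-1$ are grouped into \emph{rounds} of $r_j+1$ consecutive nodes, so that each label occurs once in each round. The root has infinitely many rounds. Any other node of level less than $k$ and scale $\sigma$ has $\lceil1/\sigma\rceil$ rounds.

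For a leaf $t=1,2,\dots$, let $p_j(t)$ and $\sigma_j(t)$ be the number and the scale of its ancestor of level $j$, with $p_k(t)=t$. Since $p_j(t+1)-p_j(t)\in\{0,1\}$, we have
\begin{equation}\label{eq:slow}
\sigma_j(t+1)\ge\eta^k\sigma_j(t).
\end{equation}
Put $\lambda_t=\eta^{(k+1)(t-1)}$. If $t$ is the first leaf below node $p$ of level $j$, put $b_{j,p}=\eta\,\sigma_j(t)/\lambda_t$.

Write $x=(y^1,\dots,y^{k+1})$ with $y^j\in\R^{r_j}$. Define functions of $(x,\lambda)$ by $s_1=1$ and
\begin{align}
w^j_0&=s_j-\sum_{i=1}^{r_j}y^j_i,\qquad w^j_i=y^j_i\quad(1\le i\le r_j),\nonumber\\
s_{j+1}&=\inf_{p\ge1}\big\{\eta^pw^j_{i_j(p)}+b_{j,p}\lambda\big\}\quad(1\le j\le k).\label{eq:s}
\end{align}
Each is an infimum of affine functions that are nondecreasing in $\lambda$. Hence the set $\Omega$ of pairs $(x,\lambda)$ with $\lambda\ge0$ and all $w^j_i\ge0$ is closed and convex, and its sections grow with $\lambda$. Let $X$ be the section at $\lambda=1$, and let $f(x)=\min\{\lambda:(x,\lambda)\in\Omega\}$. Then $S_\lambda$ is the section at $\lambda$, for $\lambda\le1$.

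By \eqref{eq:slow}, $b_{j,p}\ge b_{j,1}=\eta^{j+1}$, so $X$ contains $[0,\eta^{k+1}/d]^d$. The term $p=1$ in \eqref{eq:s} gives $s_{j+1}\le\eta s_j+\eta^2\le1$ on $X$, so $X\subset[0,1]^d$. Also $f(0)=0$. Thus Assumption~\ref{as} holds, with $D\le\sqrt d$.

\begin{lemma}\label{lem:witness}
If $x$ is $\delta$-deep in $S_{\lambda_t}$, then $s_{k+1}(x,\lambda_t)>\zeta_{k+1}\sigma_k(t)$.
\end{lemma}
\begin{proof}
Fix $\lambda=\lambda_t$. Once $y^1,\dots,y^{j-1}$ are chosen, $w^j_0,\dots,w^j_{r_j}$ can be made any nonnegative numbers with sum $s_j$. For $j=1,\dots,k$, give the value $(1-r_j\eta)s_j$ to the one whose index is the label of $p_j(t)$, and $\eta s_j$ to the others. All are at least $\eta s_j$. We show by induction that
\[
s_j\ge\alpha_j\sigma_{j-1}(t),\qquad\alpha_j=\prod_{l<j}(1-r_l\eta).
\]
This holds for $j=1$. In \eqref{eq:s}, the term $p=p_j(t)$ is at least $\alpha_{j+1}\sigma_j(t)$. A term $p<p_j(t)$ is at least $\eta^{p+1}s_j\ge\alpha_j\sigma_j(t)$. A node $p>p_j(t)$ has a first leaf $t'>t$, and \eqref{eq:slow} gives
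\[
b_{j,p}\lambda_t\ge\eta^{1-(t'-t)}\sigma_j(t)\ge\sigma_j(t).
\]
This completes the induction, and $\alpha_{k+1}\ge1-d\eta$.

In the last block we may give the whole of $s_{k+1}$ to any one $w^{k+1}_i$. So each of these $r_{k+1}+1$ nonnegative concave functions takes a value of at least $(1-d\eta)\sigma_k(t)$ on $S_{\lambda_t}$. Apply Lemma~\ref{lem:depth}.b to each, add the results, and use \eqref{eq:eta}.
\end{proof}

Now let $x_t$ be any $\delta$-deep point of $S_{\lambda_t}$, for $t\ge1$. The \emph{travel} of a round is the sum of $\|x_{t+1}-x_t\|$ over those $t$ for which both leaves $t$ and $t+1$ lie below the round.

\begin{lemma}\label{lem:round}
Every round of level $1$ has travel at least $\eta/\sqrt d$.
\end{lemma}
\begin{proof}
Call a node of level $j$ and scale $\sigma$ \emph{starved} if $s_{j+1}(x_t,\lambda_t)\le\zeta_{j+1}\sigma$ for every leaf $t$ below it. The root is starved, and by Lemma~\ref{lem:witness} no leaf is. We prove the following claim for $j=k,k-1,\dots,1$: if a node of level $j-1$ and scale $\sigma$ is starved, then each round of its children has travel at least $\eta\sigma/\sqrt d$. The case $j=1$ is the lemma.

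Suppose that such a round has smaller travel. Consider
\[
\hat w_0=\zeta_j\sigma-\sum_{i=1}^{r_j}y^j_i,\qquad\hat w_i=y^j_i\quad(1\le i\le r_j).
\]
These are $\sqrt d$-Lipschitz functions of $x$ alone, with sum $\zeta_j\sigma$. Since the parent is starved, $w^j_i(x_t,\lambda_t)\le\hat w_i(x_t)$ at all leaves below the round. At the first such leaf, some $\hat w_i$ is at most $\zeta_j\sigma/(r_j+1)$. For this $i$, and at all leaves below the round,
\[
w^j_i(x_t,\lambda_t)\le\Big(\frac{\zeta_j}{r_j+1}+\eta\Big)\sigma .
\]
Let $p$ be the node of the round with label $i$, and $\sigma'=\eta^p\sigma$ its scale. At every leaf $t$ below $p$ we have $b_{j,p}\lambda_t\le\eta\sigma'$, so \eqref{eq:s} gives $s_{j+1}\le\zeta_{j+1}\sigma'$. Thus $p$ is starved.

For $j=k$ this is impossible. For $j<k$, the node $p$ has $\lceil1/\sigma'\rceil$ rounds, each with travel at least $\eta\sigma'/\sqrt d$ by induction. The original round then has travel at least $\eta/\sqrt d\ge\eta\sigma/\sqrt d$, a contradiction.
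\end{proof}

\begin{theorem}\label{th:lower}
Let $k\ge1$ and $\delta>1/\beta_{k+1}$. There is a problem on which every $\delta$-interior path satisfies $\len(x;\eps)=\Omega(D\lg^{(k)}(1/\eps))$ as $\eps\to0$. For every $\delta>2^{-d}$ there is a problem with a unique minimizer on which every $\delta$-interior path has infinite length.
\end{theorem}
\begin{proof}
Choose $r_j$ attaining $\beta_{k+1}$, and take $x_t=x(\lambda_t)$. Let $n_j$ be the number of nodes of level $j$ below the first $n_1$ nodes of level $1$. Their scales are at least $\eta^{kn_j}$, so
\[
n_{j+1}\le2(d+1)\,n_j\,\eta^{-kn_j}.
\]
Hence $\lg n_{j+1}=O(n_j)$ and $\lg^{(k-1)}n_k=O(n_1)$.

Let $M$ be the number of rounds of level $1$ all of whose leaves have $\lambda_t\ge\eps$. For $n_1=(M+1)(r_1+1)$ we have $\lambda_{n_k}<\eps$, so $\lg(1/\eps)=O(n_k)$ and $\lg^{(k)}(1/\eps)=O(M+1)$. By Lemma~\ref{lem:round}, $\len(x;\eps)\ge M\eta/\sqrt d$. This proves the first assertion.

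For the second, use $k=d$ and $(r_1,\dots,r_{d+1})=(0,1,\dots,1)$. At $\lambda=0$ we get $s_2=\inf_p\eta^p=0$, and then successively $y^2=0$, $s_3=0$, and so on. Thus $S_0=\{0\}$, and Lemma~\ref{lem:round} applies to infinitely many rounds.
\end{proof}

\begin{remark}
The proof uses only the points $x_t$. It applies to any trajectory that visits $\delta$-deep points of $S_{\lambda_1},S_{\lambda_2},\dots$ in this order, whatever protocol or communication graph produces it.
\end{remark}

\subsection{A Lazy Interior Algorithm}

A \emph{rule} receives convex bodies $K_1\supset K_2\supset\dots\supset K_T$ in a Euclidean space of dimension $n\le d$, together with a bound $D$ on their diameter. After seeing $K_t$ it outputs a point $p_t$. It has \emph{depth} $\delta$ if $p_t$ is always $\delta$-deep in $K_t$, and \emph{cost} $a$ if always $\sum_t\|p_{t+1}-p_t\|\le aD$. For $0<\gamma\le1/2$, let
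\[
\Gamma(a)=15\,d^4\gamma^{-1}\ln(4d^2a).
\]

\begin{lemma}\label{lem:rule}
\begin{enumerate}
\item[a.] For $T<\infty$ and $k\ge1$ there is a rule with depth $(1-\gamma)^{k-1}/\beta_k(n)$ and cost $a_k$, where $a_1=T$ and $a_{k+1}=\Gamma(a_k)$.
\item[b.] For $T=\infty$ there is a rule with depth $(1-\gamma)^n2^{-n}$ and cost $Cd^4\gamma^{-1}\ln(2d/\gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Dimension $0$ is trivial. Suppose that a rule $\mathcal R$ of cost $a\ge1$ is available in all dimensions below $n$, and put $\rho=1/(2a\sqrt d)$. As in \cite{argue}, the new rule keeps an orthonormal list of thin directions, initially empty. Let $U$ be their orthogonal complement, $r=\dim U$, and $\Pi$ the projection onto $U$. On receiving $K_t$, the rule acts as follows.
\begin{enumerate}
\item While $K_t$ has width at most $\rho D$ in some unit direction of $U$, it adds that direction to the list.
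\item If $U=\{0\}$, it empties the list, halves $D$, and returns to step 1.
\item If $t=1$, or $U$ or $D$ has changed, or the current anchor $\hat x$ is not $(1-\gamma)/(r+1)$-deep in $\Pi K_t$, it performs a \emph{reset}. This sets $\hat x$ to the centroid of $\Pi K_t$ and starts a fresh copy of $\mathcal R$.
\item It passes the fiber $K_t\cap\Pi^{-1}(\hat x)$ to $\mathcal R$ and outputs the answer.
\end{enumerate}
In step 2 the diameter of $K_t$ is at most $\sqrt d\rho D\le D/2$. So $D$ remains a valid bound, and the loop terminates. The anchor is interior to $\Pi K_t$. Between resets, the fibers are therefore nested convex bodies of dimension $n-r<n$, with diameter at most $\sqrt d\rho D=D/(2a)$. By Lemma~\ref{lem:depth}.c, the depth of the output is at least $(1-\gamma)/(r+1)$ times that of $\mathcal R$ in dimension $n-r$.

Each copy of $\mathcal R$ moves at most $D/2$, and the step from its last output to the next output is at most $D$. It remains to count resets. While $U$ and $D$ are fixed, all widths of $\Pi K_t$ exceed $\rho D$. We can thus choose $r+1$ points of $\Pi K_t$, each at distance at least $\rho D/2$ from the affine hull of the preceding ones. This gives
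\[
(\rho D/2)^r/r!\le\vol\Pi K_t\le D^r .
\]
By Lemma~\ref{lem:vol}, the volume is multiplied by less than $1-\gamma/(r+1)^2$ from one reset to the next. The number of resets is hence at most
\[
1+\gamma^{-1}(r+1)^2\,r\ln(2r/\rho)\le5d^3\gamma^{-1}\ln(4d^2a).
\]
For each $D$ there are at most $d$ subspaces $U$. Summing over $D,D/2,\dots$ shows that the new rule has cost $\Gamma(a)$.

For part a, start from the centroid rule and use $(r+1)\beta_k(n-r)\le\beta_{k+1}(n)$. For part b, the number $a=Cd^4\gamma^{-1}\ln(2d/\gamma)$ satisfies $\Gamma(a)\le a$ when $C$ is large. Induct on $n$, using $r\ge1$ and $r+1\le2^r$.
\end{proof}

Each additional block thus replaces the cost by its logarithm, which matches Theorem~\ref{th:lower}.

\begin{theorem}\label{th:main}
If $1\le k\le d-1$ and $1/\beta_{k+1}<\delta<1/\beta_k$, then
\[
\mathcal T_d(\delta,\eps)=\Theta\big(\lg^{(k)}(1/\eps)\big)\qquad(\eps\to0).
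\]
The upper bound holds for every $\delta<1/\beta_k$, with one path for all $\eps$. If $\delta=(1-\kappa)2^{-d}$ with $0<\kappa<1$, then
\[
\mathcal T_d(\delta,0)\le Cd^5\kappa^{-1}\ln(2d/\kappa).
\]
If $\delta>2^{-d}$, then $\mathcal T_d(\delta,0)=\infty$.
\end{theorem}
\begin{proof}
The lower bounds are Theorem~\ref{th:lower}. For the upper bounds, let $\lambda_t=(1-\gamma)^t$ and $K_t=S_{\lambda_t}$. Given $\delta'$-deep points $p_t\in K_t$, $t\ge1$, set $x(\lambda_t)=p_{t+1}$ for $t\ge0$ and interpolate linearly. By \eqref{eq:transfer} and Lemma~\ref{lem:depth}.a, this path has margin $(1-\gamma)^2\delta'$. On $[\eps,1]$ it involves only the first $T=O(\lg(1/\eps))$ points, for fixed $\gamma$.

If $\delta<1/\beta_k$, choose $\gamma$ with $(1-\gamma)^{k+1}\ge\delta\beta_k$. Divide the indices into the finite intervals $\{t:2^j\le\lg^{(k-1)}t<2^{j+1}\}$, $j\ge0$, and run the rule of Lemma~\ref{lem:rule}.a afresh on each. On an interval of $T'$ indices its cost is $O(\lg^{(k-1)}T')$. So the $j$-th interval and the step leaving it contribute $O(2^jD)$. The total up to index $T$ is $O(D\lg^{(k-1)}T)=O(D\lg^{(k)}(1/\eps))$.

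If $\delta=(1-\kappa)2^{-d}$, use Lemma~\ref{lem:rule}.b with $\gamma=\kappa/(d+2)$.
\end{proof}

For $d=1$ the largest possible margin equals $2^{-d}$, so the trade-off is invisible with scalar states. If the agents only need to settle at a point asymptotically, the threshold is much milder.

\begin{corollary}
If $\delta<1/\beta_2$, every problem has a $\delta$-interior path that converges as $\lambda\to0$. If $\delta>1/\beta_2$, some problem has none.
\end{corollary}
\begin{proof}
For $k=1$, the contradiction in Lemma~\ref{lem:round} needs only that all points of a round lie at distance less than $\eta/\sqrt d$ from the first one. This gives the second assertion.

For the first, let $S_0$ have dimension $r$ and centroid $z$, and let $\Pi$ be the projection onto the subspace parallel to $S_0$. The sets $K_t$ of the last proof decrease to $S_0$. By \eqref{eq:supp}, $\Pi z$ is $(1-\gamma)/(r+1)$-deep in $\Pi K_t$ for large $t$. For these $t$ let $p_t$ be the centroid of the fiber of $K_t$ through $z$, and otherwise the centroid of $K_t$. The fibers shrink to $\{z\}$, and $p_t$ is $(1-\gamma)/\beta_2$-deep by Lemma~\ref{lem:depth}.c. Interpolate as before, with $\gamma$ small.
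\end{proof}

\subsection{Choice of the Barrier}

Lemma~\ref{lem:central} has a converse. Up to polynomial factors, margin is the only restriction that self-concordance places on the length of a central path.

\begin{lemma}\label{lem:real}
For every $\delta$-interior path $x(\cdot)$, the epigraph $E$ has a $(2d/\delta)^C$-barrier $F$ with $\len(x_F;\eps)\le\len(x;\eps/4)$ for all $\eps\in[0,1]$.
\end{lemma}
\begin{proof}
We smooth the path, flatten a given barrier near it, and add a convex term centered on it.

Translate so that $x^*=0$. For $t\in\mathbb Z$, let $K_t=S_{2^{-t}}$ and $p_t=x(\min\{1,2^{-t-1}\})$. Fix a smooth $\theta\ge0$, supported in $[-1,1]$ and decreasing on $[0,1]$, whose integer translates sum to $1$. Put $\theta_t(\lambda)=\theta(-\log_2\lambda-t)$ and
\[
p(\lambda)=\sum_t\theta_t(\lambda)p_t .
\]
On $I_t=[2^{-t-1},2^{-t}]$, this curve runs monotonically along the segment between $p_t$ and $p_{t+1}$. So $\len(p;\eps)\le\len(x;\eps/4)$. By \eqref{eq:transfer}, $p(\lambda)$ is $\delta/4$-deep in $S_\lambda$. We shall arrange that $x_F=p$.

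By John's theorem there are Euclidean norms $|\cdot|_t$ whose unit balls satisfy $B_t\subset K_t-K_t\subset\sqrt dB_t$. Since $K_t/2\subset K_{t+1}\subset K_t$,
\[
|h|_t/\sqrt d\le|h|_{t+1}\le2\sqrt d\,|h|_t .
\]
At a point $(y,\lambda)$ with $\lambda\in I_t$, we measure $\xi=(h,s)$ by $|\xi|^2=|h|_t^2+s^2/\lambda^2$. Call a number \emph{moderate} if its absolute value is at most $(2d/\delta)^C$. Call a function moderate if its derivatives of orders one to three have moderate norms with respect to $|\cdot|$. The functions $\ln\lambda$ and $\theta_t$ are moderate. Define
\[
Q(y,\lambda)=\sum_t\theta_t(\lambda)\,|y-p(\lambda)|_t^2 .
\]
If $(y,\lambda)\in E$ and $\lambda\in I_t$, then $y$, $p_t$ and $p_{t+1}$ lie in $K_t$, whose $|\cdot|_t$-diameter is at most $\sqrt d$. Hence $Q$ is moderate on $E$. Its second derivative along $(h,0)$ is at least $2|h|_t^2/d$. By Young's inequality, for a moderate $M>0$ the function $\Psi=Q-M\ln\lambda$ satisfies
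\begin{equation}\label{eq:psi}
\mathrm D^2\Psi[\xi,\xi]\ge|\xi|^2/d\qquad\text{on }E\cap\{\lambda>0\}.
\end{equation}

Let $\omega=\delta/(48\sqrt d)$, and consider the tube $Z=\{(y,\lambda):\lambda>0,\ Q\le\omega^2\}$. We claim that $z+\xi\in E$ whenever $z=(y,\lambda)\in Z$ and $|\xi|\le\omega$. Indeed, $S_\lambda-S_\lambda\supset B_t/2$, so $p(\lambda)+(\delta/8)B_t\subset S_\lambda$ by Lemma~\ref{lem:depth}.b. Moreover $|y-p(\lambda)|_t\le\sqrt d\,\omega$ and $|p(\lambda)|_t\le\sqrt d$, whence
\[
\Big|\frac{y+h}{1-\omega}-p(\lambda)\Big|_t\le6\sqrt d\,\omega=\frac\delta8 .
\]
By \eqref{eq:hom}, $y+h\in(1-\omega)S_\lambda\subset S_{(1-\omega)\lambda}\subset S_{\lambda+s}$, as claimed.

Let $F_0$ be a $\nu_0$-barrier for $E$ with $\nu_0=O(d)$. By the claim and Lemma~\ref{lem:sc}.b, applied in one of the directions $\pm\xi$, its local norm on $Z$ is at most $(\nu_0+2\sqrt{\nu_0})|\xi|/\omega$. So $F_0$ is moderate on $Z$. Put
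\[
A(\lambda)=\sum_t\theta_t(\lambda)F_0(p_t,2^{-t}).
\]
A point of $Z$ with $\lambda\in I_t$ is joined to $(p_t,2^{-t})$ and to $(p_{t+1},2^{-t-1})$ by curves in $Z$ of moderate length: go straight to $(p(\lambda),\lambda)$, and then follow the graph of $p$. The values of $F_0$ at these three points thus differ by moderate amounts. Consequently $A-F_0$ is moderate on $Z$ and has moderate values there.

Fix a smooth $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Then $G=\chi(Q/\omega^2)(A-F_0)$ is bounded and moderate on the interior of $E$. By \eqref{eq:psi}, there is a moderate $M'>0$ such that the moderate function $H=G+M'\Psi$ satisfies $\mathrm D^2H[\xi,\xi]\ge|\xi|^2$. The Hessian form of $F_1=F_0+H$ dominates both $|\xi|^2$ and that of $F_0$. Hence, for a moderate $L\ge1$,
\[
|\mathrm D^jF_1[\xi,\dots,\xi]|\le L\big(\mathrm D^2F_1[\xi,\xi]\big)^{j/2},\qquad j=1,3 .
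\]
Since $H$ is bounded below on bounded sets, $F_1$ tends to infinity at the boundary. Thus $F=L^2F_1$ is an $L^4$-barrier. Near the graph of $p$ we have $F_1=A(\lambda)+M'\Psi$, whose gradient in $y$ vanishes at $p(\lambda)$. So $x_F=p$.
\end{proof}

\begin{theorem}\label{th:barrier}
Let $1\le k\le d-1$.
\begin{enumerate}
\item[a.] If $(1+\sqrt\nu)^2<\beta_{k+1}$, there is a problem on which every $\nu$-barrier has $\len(x_F;\eps)=\Omega(D\lg^{(k)}(1/\eps))$. If $(1+\sqrt\nu)^2<2^d$, there is a problem with a unique minimizer on which every $\nu$-barrier has a central path of infinite length.
\item[b.] Every problem has a $(2d)^{Ck}$-barrier with $\len(x_F;\eps)=O(D\lg^{(k)}(1/\eps))$. It also has a $2^{Cd}$-barrier with $\len(x_F;0)\le Cd^5\ln(2d)\,D$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part a follows from Lemma~\ref{lem:central} and Theorem~\ref{th:lower}. For part b, apply Lemma~\ref{lem:real} to the paths of Theorem~\ref{th:main} with $\delta=1/(2\beta_k)$ and $\delta=2^{-d-1}$, noting that $\beta_k\le(d+1)^k$.
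\end{proof}

\subsection{Agents with Linear Constraints}

Suppose now that $f$ is linear and each agent holds one linear inequality. We ask how the travel grows with $N$. The next lemma compresses exponentially many rotations into few inequalities. It is a hyperbolic version of the folding in \cite{btn,kp}.

\begin{lemma}\label{lem:fold}
Let $0<\vartheta<1$ and $\phi_n(a,b)=\min_{0\le l<2^n}(\vartheta^la+\vartheta^{-l}b)$. For $a,b\ge0$, the condition $Y\le\phi_n(a,b)$ can be expressed by $3n+1$ linear inequalities in $Y,a,b$ and $n$ auxiliary variables. These variables are bounded if $a,b$ are. The system is strictly feasible if $a,b>0$ and $Y>0$ is small.
\end{lemma}
\begin{proof}
We have $\phi_0=a+b$. To pass from $n$ to $n+1$, put $e=2^n-\frac12$, $A=\vartheta^ea$ and $B=\vartheta^{-e}b$. For $l<2^n$ and $\tau=\vartheta^{e-l}<1$, the terms of $\phi_{n+1}$ with indices $l$ and $2e-l$ are $A/\tau+\tau B$ and $\tau A+B/\tau$. The smaller one is the value at $\xi=\min\{A,B\}$ of the increasing function $\xi/\tau+\tau(A+B-\xi)$. Therefore
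\[
\phi_{n+1}(a,b)=\max_{0\le\xi\le\min\{A,B\}}\phi_n\big(\vartheta^{-e}\xi,\ \vartheta^e(A+B-\xi)\big).
\]
This adds one bounded variable and three inequalities. The new arguments are nonnegative, and positive if $0<\xi<\min\{A,B\}$.
\end{proof}

\begin{theorem}\label{th:lp}
\begin{enumerate}
\item[a.] If $260/N^2\le\delta\le1/N$, there is a linear program with at most $N$ inequalities on which every $\delta$-interior path has length at least $2^{\delta N^2/260}D/N$.
\item[b.] Every linear program with $N$ inequalities that satisfies Assumption~\ref{as} has a path of margin $1/(2\beta_2)\ge2/(N+1)^2$ and total length at most $Cd^5D\ln N$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part a, put
\[
q=\Big\lceil\frac N2\Big\rceil,\quad r=\Big\lceil\frac{12}{\delta N}\Big\rceil,\quad n=\Big\lfloor\frac N{20r}\Big\rfloor,\quad\rho=\frac1{2r}.
\]
Then $N\ge260$ and $12\le r\le13/(\delta N)\le N/20$. So $n\ge1$ and $n\ge\delta N^2/260-1$. Minimize $v\in[0,1]$ over $z=(z_0,\dots,z_{r-1})\ge0$ and $y=(y_1,\dots,y_q)\ge0$, subject to $\sum_iz_i\le1$ and
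\begin{equation}\label{eq:lp}
\sum_{l=1}^qy_l\le\rho^pz_{p\bmod r}+\rho^{-p}v,\qquad0\le p<r2^n .
\end{equation}
Express the constraints with $p\equiv i\pmod r$ by Lemma~\ref{lem:fold}, with $\vartheta=\rho^r$, $a=\rho^iz_i$ and $b=\rho^{-i}v$. The result is a polytope with nonempty interior and
\[
r(3n+2)+q+3\le5rn+N/2+4\le N
\]
inequalities. The case $p=0$ gives $\sum_ly_l\le2$. After the auxiliary variables are scaled down, $D\le4$.

Let $\lambda_p=\rho^{2p+1}$. Take $v=\lambda_p$, $z_{p\bmod r}=1/2$, and all other $z_i=\rho$. The right side of \eqref{eq:lp} is then at least $\rho^p/2$ for index $p$. It is at least $\rho^p$ for smaller indices by its first term, and for larger indices by its second term. So each $y_l$ takes the value $\rho^p/2$ somewhere in $S_{\lambda_p}$. A $\delta$-deep point of $S_{\lambda_p}$ therefore satisfies
\[
q\delta\rho^p/2\le\sum_ly_l\le\rho^p(z_{p\bmod r}+\rho).
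\]
As $q\delta/2\ge3/r$, this forces $z_{p\bmod r}>2/r$. Divide the indices $p$ into $2^n$ groups of $r$ consecutive ones. At the first level of a group some $z_i$ is at most $1/r$, and at another level of that group the same $z_i$ exceeds $2/r$. The length is thus at least $2^n/r\ge10\cdot2^{\delta N^2/260}/N$.

For part b, let $1=\lambda_1>\dots>\lambda_T$ consist of $1$ and the positive values of $f$ at vertices, so that $T\le N^d+1$. Apply Lemma~\ref{lem:rule}.a to the sets $S_{\lambda_t}$ with $k=2$ and $\gamma=1/2$. At $\lambda_{T+1}=0$ take the centroid of $S_0$, and interpolate linearly in $\lambda$. The length is at most $(\Gamma(T)+1)D\le Cd^5D\ln N$.

For each $w$, the image of $X$ under $x\mapsto(f(x),w^\top x)$ is a polygon whose vertices are images of vertices. Hence $\max_{S_\lambda}w^\top x$ is affine in $\lambda$ on each $[\lambda_{t+1},\lambda_t]$. So $S_\lambda$ is the corresponding Minkowski combination of $S_{\lambda_{t+1}}$ and $S_{\lambda_t}$, and the margin is preserved by Lemma~\ref{lem:depth}.a. Finally, $d+1\le N$.
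\end{proof}

\begin{corollary}\label{cor:lp}
If $N\le\nu\le N^2/520$, there is a linear program with at most $N$ inequalities such that the central path of every $\nu$-barrier for its feasible set has length at least $2^{N^2/(520\nu)}D/N$. For the logarithmic barrier, the largest possible ratio of length to diameter is $2^{\Theta(N)}$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:central} and Remark~\ref{rem:lin}, an arc of the central path has margin $(1+\sqrt{\nu+1})^{-2}\ge1/(2\nu)$. Apply Theorem~\ref{th:lp}.a. The logarithmic barrier is an $N$-barrier.

The upper bound is the usual degree argument. For $X=\{Ax\le b\}$ and $\nabla f=c$, the central path solves $A^\top s+c=0$ and the $N$ quadratic equations $s_i(b-Ax)_i=\mu$. The Jacobian of this system in $(x,s)$ is nonsingular along the path. By Sard's theorem, for almost every $a$ all points of the path with $x_j=a$ are nonsingular solutions of the system enlarged by this equation. By B\'ezout's theorem there are at most $2^N$ of them. Integrating over $a$ bounds the variation of $x_j$ by $2^ND$, and the length by $d\,2^ND$.
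\end{proof}

\begin{remark}
Agents \eqref{eq:dyn} that follow the logarithmic central path can thus need time $2^{\Omega(N)}D$, whatever decreasing schedule replaces $\alpha/(t+1)$. The same holds for strictly convex costs, as assumed in \cite{source}. Indeed, adding a small multiple of $\|x\|^2$ to each $f_i$ moves the finitely many path points used above arbitrarily little. As in \cite{abgj}, the coefficients and the final accuracy have exponentially many digits, so there is no conflict with polynomial-time solvability.
\end{remark}

\subsection{Numerical Example}

The threshold $2^{-d}=1/4$ in the plane can be seen by hand. Take $k=1$, $r_1=r_2=1$ and $\eta=0.01$ in \eqref{eq:s}. With $w_1=z$ and $w_0=1-z$, the set $S_\lambda$ is given by $0\le z\le1$ and
\[
0\le y\le s(z,\lambda)=\inf_{p\ge1}\big\{\eta^pw_{p\bmod2}+\eta^{3-p}\lambda\big\}.
\]
At $\lambda_p=10^{-4(p-1)}$, both $y$ and $s-y$ reach $0.99\,\eta^p$, while $s\le\eta^p(w_{p\bmod2}+0.01)$. Margin $0.3$ therefore forces $z\ge0.584$ for odd $p$ and $z\le0.416$ for even $p$. The agent must cover at least $0.168$ for every four digits of accuracy, forever. In contrast, the path $z=1/2$, $y=s(1/2,\lambda)/2$ has margin $0.25$ by Lemma~\ref{lem:depth}.c, and its total length is below $0.003$.

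For $d=4$ we have $(\beta_1,\dots,\beta_4)=(5,9,12,16)$, and Theorem~\ref{th:main} gives the following regimes.
\begin{center}
\begin{tabular}{c|c}
margin & order of $\mathcal T_4(\delta,\eps)$\\\hline
$1/9<\delta<1/5$ & $\ln(1/\eps)$\\
$1/12<\delta<1/9$ & $\ln\ln(1/\eps)$\\
$1/16<\delta<1/12$ & $\ln\ln\ln(1/\eps)$\\
$\delta<1/16$ & bounded
\end{tabular}
\end{center}

\section{Conclusions}\label{sec:conc}

We determined the order of the time that a speed-limited agent needs to follow an interior path, for every margin other than the $d$ critical values $1/\beta_k$. Guaranteed arrival in finite time is possible below margin $2^{-d}$ and impossible above it, and in terms of barriers it costs a parameter exponential in the dimension. With linear constraints, the logarithmic central path can be exponentially long in the number of agents. The margin that permits polynomial travel is $N^{-2}$, up to a logarithmic factor.

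The lower bounds apply to every protocol that maintains the stated margin. The matching algorithm is centralized, since it uses centroids and widths of the sublevel sets. The barriers of Lemma~\ref{lem:real} depend on the objective, and we do not claim that they are cheap to evaluate. The communication cost of a distributed implementation, the behavior at the critical margins, and the constant in the exponent of $2^{\Theta(d)}$ remain open.

\begin{thebibliography}{99}
\bibitem{source} A. Adibzadeh, M. Zamani, A. A. Suratgar, and M. B. Menhaj, ``Distributed convex optimization in networks of agents with single-integrator dynamics,'' arXiv:1707.00037, 2017.
\bibitem{fazlyab} M. Fazlyab, S. Paternain, V. M. Preciado, and A. Ribeiro, ``Prediction-correction interior-point method for time-varying convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
\bibitem{sun} S. Sun, J. Xu, and W. Ren, ``Distributed continuous-time algorithms for time-varying constrained convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
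\bibitem{ggk} J. C. Gilbert, C. C. Gonzaga, and E. Karas, ``Examples of ill-behaved central paths in convex optimization,'' \emph{Math. Program.}, vol. 103, pp. 63--94, 2005.
\bibitem{bp} J. Bolte and E. Pauwels, ``Curiosities and counterexamples in smooth convex optimization,'' arXiv:2001.07999, 2020.
\bibitem{deza} A. Deza, E. Nematollahi, R. Peyghami, and T. Terlaky, ``The central path visits all the vertices of the Klee--Minty cube,'' \emph{Optim. Methods Softw.}, vol. 21, 2006.
\bibitem{abgj} X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, ``Log-barrier interior point methods are not strongly polynomial,'' \emph{SIAM J. Appl. Algebra Geom.}, vol. 2, pp. 140--178, 2018.
\bibitem{agv} X. Allamigeon, S. Gaubert, and N. Vandame, ``No self-concordant barrier interior point method is strongly polynomial,'' arXiv:2201.02186, 2022.
\bibitem{zly} M. Zong, Y. T. Lee, and M.-C. Yue, ``Short-step methods are not strongly polynomial-time,'' arXiv:2201.02768, 2022.
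\bibitem{bansal} N. Bansal, M. B\"ohm, M. Eli\'a\v{s}, G. Koumoutsos, and S. W. Umboh, ``Nested convex bodies are chaseable,'' in \emph{Proc. SODA}, 2018.
\bibitem{argue} C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, and Y. T. Lee, ``A nearly-linear bound for chasing nested convex bodies,'' arXiv:1806.08865, 2018.
\bibitem{bkl} S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, ``Chasing nested convex bodies nearly optimally,'' in \emph{Proc. SODA}, 2020.
\bibitem{optchase} ``Chasing nested convex bodies optimally,'' arXiv:2612.21049, 2026.
\bibitem{llv} I. Lobel, R. Paes Leme, and A. Vladu, ``Multidimensional binary search for contextual decision-making,'' in \emph{Proc. ACM EC}, 2017.
\bibitem{btn} A. Ben-Tal and A. Nemirovski, ``On polyhedral approximations of the second-order cone,'' \emph{Math. Oper. Res.}, vol. 26, 2001.
\bibitem{kp} V. Kaibel and K. Pashkovich, ``Constructing extended formulations from reflection relations,'' in \emph{Proc. IPCO}, 2011.
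\bibitem{grunbaum} B. Gr\"unbaum, ``Measures of symmetry for convex sets,'' in \emph{Proc. Sympos. Pure Math.}, vol. 7, 1963.
\bibitem{nesterov} Y. Nesterov, \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{nn} Y. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\end{thebibliography}

\end{document}
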